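\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\algbox}[1]{\par\bigskip\noindent\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\bigskip}

\begin{document}

\title{Optimal oracle complexity of a multirate four-operator splitting method for solving monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
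\maketitle

\begin{abstract}
We determine, up to absolute constants, how often each operator must be accessed in order to solve approximately
the inclusion $0\in A(x)+C(x)+F_1(x)+F_2(x)$, where $A$ and $C$ are maximal monotone, $F_1$ is monotone and
$L$-Lipschitz, and $F_2$ is $\eta$-cocoercive. Let $\gamma$ be the scaling parameter of the Douglas-Rachford residual,
and let $K\geq1$ be the ratio of the initial distance to the tolerance. The pointwise bound of Alves and Geremia for this
problem is of order $K^2$ times a logarithm. It requires $\gamma$ to be small and certifies an inclusion in which $F_2$ is
enlarged. For every $\gamma>0$, we give a deterministic method that certifies exact inclusions using
$\OO(K)$ resolvents of $A$, $\OO(K+\gamma LK+\sqrt{\gamma K/\eta})$ resolvents of $C$, $\OO(1+\gamma LK)$ evaluations
of $F_1$ and $\OO(1+\gamma K/\eta)$ evaluations of $F_2$. The last count becomes $\OO(1+\sqrt{\gamma K/\eta})$ when $F_2$ is
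a gradient. The initial distance need not be known. We also prove that, in infinite dimensions, none of these counts can be improved,
even by a randomized method with unlimited access to the other three operators.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. Our subject is the \emph{four-operator monotone inclusion problem}
\begin{align}\label{eq:mip}
 0\in A(x)+C(x)+F_1(x)+F_2(x),
\end{align}
in which $A$ and $C$ are maximal monotone, $F_1$ is monotone and $L$-Lipschitz continuous, and $F_2$ is
$\eta$-cocoercive (the assumptions are listed in Subsection \ref{ss:assump}). We write $B:=C+F_1+F_2$.
Given a scaling parameter $\gamma>0$ and a tolerance $\rho>0$, we look for $x,y,a,b\in\HH$ with
\begin{align}\label{eq:crit}
 a\in A(y),\qquad b\in B(x),\qquad \gamma\norm{a+b}=\norm{x-y}\leq\rho .
\end{align}
The four operators may have very different costs. We therefore count separately the numbers $N_A$ and $N_C$ of
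resolvents of $A$ and $C$, and the numbers $N_1$ and $N_2$ of evaluations of $F_1$ and $F_2$. Our bounds depend on
\begin{align}\label{eq:par}
 \ell:=\gamma L,\qquad \kappa:=\gamma/\eta,\qquad K:=\max\{1,R/\rho\},
\end{align}
where $R$ is the distance from the starting point to the primal-dual solution set; see \eqref{eq:R}.
The results are summarized in Subsection \ref{ss:contrib}.

\subsection{The Douglas-Rachford-Tseng method of Alves and Geremia}

Alves and Geremia \cite{AG} solve \eqref{eq:mip} by applying an inexact Douglas-Rachford iteration to the pair $(A,B)$,
with an inner loop of Tseng type for the resolvent of $B$. They assume that $B$ has a zero, and their
stepsize condition forces $\ell^2+\kappa/2<1$. Their pointwise result \cite[Theorem 4.3]{AG} gives \eqref{eq:crit} with $F_2$
replaced by its $\epsilon$-enlargement. Apart from additive logarithms, the number of outer iterations is
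\begin{align}\label{eq:AG}
 \OO\left(1+\max\left\{\frac{d_{0,\gamma}^2}{\rho^2},\frac{d_{0,\gamma}^2}{\gamma\epsilon}\right\}\right),
\end{align}
and each of them takes logarithmically many inner iterations. Here $d_{0,\gamma}$ is the initial distance to the
fixed points of the Douglas-Rachford map. Their ergodic result \cite[Theorem 4.4]{AG} replaces
$d_{0,\gamma}^2/\rho^2$ by $d_{0,\gamma}/\rho$, at the price of enlarging both $A$ and $B$.

\subsection{Anchored methods}

Halpern's iteration is now known to reduce the residual of a nonexpansive map at the rate $\OO(1/k)$
\cite{Lieder,Kim}, and this rate is optimal \cite{PR}. Inexact versions are studied in \cite{Dia,YLHLT}.
The same rate holds for a monotone Lipschitz operator \cite{YR} and for its sum with a maximal monotone operator
\cite{KG,COZ,LSWZZ}. Suppose that $F_1$ is monotone and Lipschitz on all of $\HH$. Then the latter methods apply to the primal-dual
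formulation \eqref{eq:M} of \eqref{eq:mip}, whose single-valued part has Lipschitz constant at most $1+\ell+\kappa$, and they
give \eqref{eq:crit} with
\begin{align}\label{eq:anch}
 N_A,\;N_C,\;N_1,\;N_2=\OO\big((1+\ell+\kappa)K\big).
\end{align}
This is the best bound for \eqref{eq:crit} that we know in the literature. It is the benchmark for the present paper.

\subsection{Recursive regularization}

A second way to obtain small residuals is to solve a sequence of strongly monotone problems. Each one is obtained from
its predecessor by adding a stronger regularizer centered at the current point. The idea is due to Allen-Zhu \cite{AZ}.
Lan, Ouyang and Zhang \cite{LOZ} used it to obtain bounds without logarithms in convex minimization, and Chen and Luo \cite{CL} and
Zhou \cite{Zhou} applied it to monotone operators. In \cite{Zhou}, an estimate of the operator is carried through the strongly
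regularized stages to save evaluations. Our outer iteration follows this scheme.

\subsection{The main contributions of this work}\label{ss:contrib}

Theorem \ref{th:main} shows that a single deterministic method reaches \eqref{eq:crit} within the following budgets.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
 & $N_A$ & $N_C$ & $N_1$ & $N_2$\\ \hline
$F_2$ cocoercive & $\OO(K)$ & $\OO(K+\ell K+\sqrt{\kappa K})$ & $\OO(1+\ell K)$ & $\OO(1+\kappa K)$\\
$F_2$ a gradient & $\OO(K)$ & $\OO(K+\ell K+\sqrt{\kappa K})$ & $\OO(1+\ell K)$ & $\OO(1+\sqrt{\kappa K})$\\ \hline
\end{tabular}
\end{center}
Theorem \ref{th:lower} shows that every entry is optimal. The lower bounds allow randomization, arbitrary query points
and stepsizes, and free use of the other three operators. Thus there is no trade-off among the four counts.

In comparison with \cite[Theorem 4.3]{AG}, the dependence on $1/\rho$ is at most linear, and the enlargement, the multiplicative logarithm,
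the restriction on $\gamma$ and the assumption $B^{-1}(0)\neq\emptyset$ all disappear. Corollary \ref{cor:z0} restates the
result in terms of $d_{0,\gamma}$.

In comparison with \eqref{eq:anch}, no entry is of larger order, and each can be smaller by an unbounded factor. For example, if
$\ell\leq1$ and $\kappa=K$, then $N_A$, $N_C$ and $N_1$ drop from $\OO(K^2)$ to $\OO(K)$. If $\gamma$ is in the range allowed in \cite{AG} and
$F_2$ is a gradient, as in the applications considered there, then $N_2$ drops from $\OO(K)$ to $\OO(\sqrt K)$.
If $\ell$ and $\kappa$ are both of order one and $F_2$ is merely cocoercive, then \eqref{eq:anch} already has the optimal order.

The main tool is an inner method (Section \ref{sec:inner}) in which $A$, $F_1$ and $F_2$ are updated on three unrelated
time grids. The resolvent of $C$ is called once for each point in the union of the grids, so the three grid sizes are added. In a nested
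scheme, the numbers of outer and inner steps would be multiplied.

\subsection{Most related works}

Other splitting methods for four operators are given in \cite{ChenTang,Roldan}.
Separate evaluation counts are the purpose of sliding methods. For variational inequalities and saddle problems built from
gradients and monotone Lipschitz operators, such counts were obtained by Lan and Ouyang \cite{LO}, by Borodich, Gasnikov and Kovalev \cite{BGK},
and in \cite{NG,NDPDG}. These works separate forward evaluations, and they measure a gap function or, under strong
monotonicity, the distance to the solution. Our bounds on $N_1$, and on $N_2$ for a gradient, are the counterparts of their rates for the
residual.

Zhang and Jaillet \cite{ZJ} update the dual blocks of a primal-dual method at different rates and bound the ergodic duality gap of
a convex program. Theirs is the closest precedent for our use of several grids. The possibility of taking only the square root of the number of
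forward steps as the number of backward steps appears in ProxSkip \cite{MMSR}, and in \cite{ZCSL} for variational inequalities. Those
results concern two operators, hold in expectation, and need a form of strong monotonicity. To our knowledge, no earlier work gives optimal separate counts
for \eqref{eq:mip}--\eqref{eq:crit}.

\section{Preliminaries and background materials}

\subsection{General notation and assumptions}\label{ss:assump}

Products of Hilbert spaces carry the usual Hilbert norm. For a maximal monotone operator $T$ with domain $D(T)$, the resolvent is
$J_T:=(I+T)^{-1}$, and $J_{T^{-1}}=I-J_T$. The projection onto a closed convex set $V$ and its normal cone are denoted by $P_V$ and $N_V$.
We write $t_+:=\max\{t,0\}$. All constants hidden in $\OO(\cdot)$ are absolute. Standard facts on monotone operators can be found in \cite{BC}.

We assume the following about \eqref{eq:mip}.
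\begin{itemize}
\item[(H1)] $A$ and $C$ are maximal monotone.
\item[(H2)] $F_1$ is monotone and $L$-Lipschitz, with $L\geq0$, on a closed convex set $\Omega\supset D(C)$.
\item[(H3)] $\inner{F_2(x)-F_2(x')}{x-x'}\geq\eta\norm{F_2(x)-F_2(x')}^2$ for all $x,x'\in\HH$, with $\eta>0$.
\item[(H4)] Problem \eqref{eq:mip} has a solution.
\end{itemize}
These are the conditions (E1)--(E3) and (E5) of \cite{AG}. Some bounds improve under the following optional condition.
\begin{itemize}
\item[(G)] $F_2=\nabla\varphi$ for a convex differentiable function $\varphi:\HH\to\mathbb{R}$.
\end{itemize}
The resolvent $J_{\lambda C}$ is assumed to be available for every $\lambda>0$. For $A$, only $J_{\gamma A}$ will be used.

\subsection{The primal-dual formulation}\label{ss:pd}

By (H4), the set $\ZZ:=\{(x,w)\mid w\in A(x),\ -w\in B(x)\}$ is nonempty. For a starting point
$(x_0,w_0)\in\Omega\times\HH$, let
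\begin{align}\label{eq:R}
 R:=\inf_{(x,w)\in\ZZ}\left(\norm{x_0-x}^2+\gamma^2\norm{w_0-w}^2\right)^{1/2}.
\end{align}
A point $x_0\notin\Omega$ can be replaced by $P_\Omega(x_0)$, which does not increase $R$.

Multiplying the four operators and the vectors $w_0,a,b$ by $\gamma$ reduces the problem to the case $\gamma=1$ and leaves
$R$, $\rho$, $\ell$ and $\kappa$ unchanged. \emph{The algorithms are written and analyzed in this normalization.} Thus $F_1$ is
$\ell$-Lipschitz and $F_2$ is $\kappa^{-1}$-cocoercive. In particular, $F_2$ is $\kappa$-Lipschitz and $I-\kappa^{-1}F_2$ is nonexpansive.

As in the monotone+skew model of \cite{BAC}, $\ZZ$ is the set of zeros of
\begin{align}\label{eq:M}
 M:=(C\times A^{-1})+G_0+G_1+G_2,
\end{align}
where $G_0(x,w):=(w,-x)$ and $G_i(x,w):=(F_i(x),0)$ for $i=1,2$. On $\Omega\times\HH$, each $G_i$ is monotone and
$\Lambda_i$-Lipschitz, with
\[
 \Lambda_0:=1,\qquad\Lambda_1:=\ell,\qquad\Lambda_2:=\kappa .
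\]

\section{A multirate splitting method for strongly monotone inclusions and its complexity}\label{sec:inner}

Fix $\mu>0$, $p,q\in\HH$ and a set $\II\subset\{0,1,2\}$ of \emph{active} indices. We require $\mu\leq1/2$ if $0\in\II$, and
$\ell>0$ if $1\in\II$. Define $F_0:\HH\to\HH$ by
\begin{align}\label{eq:F0}
 w=F_0(x)\iff x+q-\mu w\in A^{-1}(w).
\end{align}
This is a translate of the Yosida approximation of $A$, so it is monotone and Lipschitz. This section deals with the problem
\begin{align}\label{eq:sub}
 p\in C(x)+\mu x+\sum_{i\in\II}F_i(x).
\end{align}
By Lemma \ref{lm:exist}, it has a unique solution $x^*$. If $0\in\II$, we set $w^*:=F_0(x^*)$.

Starting from $(x^\circ,w^\circ)\in\Omega\times\HH$, the method builds a piecewise constant path $x(t)$, $t\in[0,1)$.
Each active index $i$ has a number of steps $n_i$, weights $\omega_{i,j}$, a constant $\alpha_i$ and an initial vector $f_{i,0}$:
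\begin{align}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 i & n_i & \omega_{i,j} & \alpha_i & f_{i,0}\\ \hline
 0 & \lceil 2400/\mu\rceil & 1 & 4 & w^\circ\\
 1 & \lceil 1200\,\ell/\mu\rceil & 1 & 2\ell & F_1(x^\circ)\\
 2 & \lceil 104\sqrt{\kappa/\mu}\,\rceil & j & 8\kappa & F_2(x^\circ)
\end{array}
\end{align}
Let $W_{i,0}:=0$ and $W_{i,j}:=\omega_{i,1}+\dots+\omega_{i,j}$. The \emph{grid} of $i$ is the partition of $[0,1)$ into the intervals
\[
 T_{i,j}:=\left[\,W_{i,j-1}/W_{i,n_i},\;W_{i,j}/W_{i,n_i}\right),\qquad j=1,\dots,n_i .
\]
Set $\bar x_{i,0}:=x^\circ$ and $f_{i,-1}:=f_{i,0}$, and let $\bar x_{i,j}$ be the mean of $x(\cdot)$ over $T_{i,j}$.
During the interval $T_{i,j}$, the operator $F_i$ is replaced by the affine map
\begin{align}\label{eq:g}
 g_{i,j}(x):=f_{i,j-1}+\frac{\omega_{i,j-1}}{\omega_{i,j}}\,(f_{i,j-1}-f_{i,j-2})+\frac{\alpha_i}{\omega_{i,j}}\,(x-\bar x_{i,j-1}).
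\end{align}
At the end of that interval, $f_{i,j}$ is computed from $\bar x_{i,j}$ by one of the rules below. We omit the index $i$ whenever it is fixed.
\begin{itemize}
\item[(U0)] For $i=0$: $f_j:=(I-J_A)\big(\bar x_j+q+(1-\mu)f_{j-1}\big)$.
\item[(U1)] For $i=1$: $f_j:=F_1(\bar x_j)$.
\item[(U2)] For $i=2$, with $\tilde x_0:=x^\circ$: for $m=W_{j-1}+1,\dots,W_j$, compute
\begin{align*}
 \tilde x_m&:=\frac{2}{j+1}\,\bar x_j+\frac{j-1}{j+1}\left(\tilde x_{m-1}-\kappa^{-1}\big(F_2(\tilde x_{m-1})-f_{j-1}\big)\right),\\
 \tilde f_m&:=F_2(\tilde x_{m-1})+\kappa(\tilde x_m-\tilde x_{m-1}),
\end{align*}
and let $f_j$ be the arithmetic mean of these $j$ vectors $\tilde f_m$.
\item[(U2$'$)] For $i=2$ under (G), in place of (U2), with $\tilde x_0:=x^\circ$:
\[
 \tilde x_j:=\frac{2}{j+1}\,\bar x_j+\frac{j-1}{j+1}\,\tilde x_{j-1},\qquad f_j:=F_2(\tilde x_j).
\]
\end{itemize}

\algbox{
\begin{algorithm}\label{alg:inner}
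{\bf A multirate splitting method for (\ref{eq:sub})}
\end{algorithm}
{\bf Input:} $\mu$, $\II$, $(p,q)$ and $(x^\circ,w^\circ)\in\Omega\times\HH$.
\begin{itemize}
\item[(0)] Let $0=t_0<\dots<t_N=1$ consist of $0$, $1$ and the endpoints of all $T_{i,j}$ with $i\in\II$. Set $k\leftarrow1$.
\item[(1)] For $i\in\II$, let $j(i)$ be the index with $[t_{k-1},t_k)\subset T_{i,j(i)}$. Find $x^k$ such that
\begin{align}\label{eq:hub}
 p\in C(x^k)+\mu x^k+\sum_{i\in\II}g_{i,j(i)}(x^k),
\end{align}
and set $x(t):=x^k$ on $[t_{k-1},t_k)$.
\item[(2)] For each $i\in\II$ such that $T_{i,j(i)}$ ends at $t_k$, compute $\bar x_{i,j(i)}$ and $f_{i,j(i)}$.
\item[(3)] If $k<N$, set $k\leftarrow k+1$ and return to step 1.
\end{itemize}
{\bf Output:} $x^+:=\int_0^1x(t)\,dt$, and $w^+:=n_0^{-1}\sum_{j=1}^{n_0}f_{0,j}$ if $0\in\II$, $w^+:=w^\circ$ otherwise.
}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The map $g_{i,j}$ is known when $T_{i,j}$ begins. Step 1 costs one resolvent, namely
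\[
 x^k=J_{\lambda C}\Big(\lambda p-\lambda\sum_{i\in\II}g_{i,j(i)}(0)\Big),\qquad
 \lambda^{-1}:=\mu+\sum_{i\in\II}\frac{\alpha_i}{\omega_{i,j(i)}}.
\]
\item Since $x^k\in D(C)$, the means $\bar x_{i,j}$ and $x^+$ lie in $\Omega$. Hence (U1) is well defined without any projection.
If $\II=\emptyset$, then $x^+=x^*$.
\item Three of the rules come from known methods. Used alone, (U0) is a primal-dual iteration of Chambolle-Pock type \cite{CP}, (U1) is the
forward-reflected-backward method of Malitsky and Tam \cite{MT}, and (U2$'$) is the gradient extrapolation method of Lan and Zhou \cite{LZ}.
Rule (U2) imitates, by $j$ forward steps, a proximal step on the strongly monotone operator $F_2^{-1}$. An inexact proximal step inside an
accelerated primal-dual method was used for strongly convex minimization in \cite{SKR}.
\end{enumerate}

Each active index can be analyzed separately from the others. Fix $i\in\II$, drop it from the notation, and set
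\[
 f^*:=F_i(x^*),\qquad \xi_j:=\bar x_j-x^*,\qquad e_j:=f_j-f^*,
\]
together with $\Delta\xi_j:=\xi_j-\xi_{j-1}$ and $\Delta e_j:=e_j-e_{j-1}$. Note that $\Delta e_0=0$. We need a lower bound on
\begin{align}\label{eq:Q}
 Q_i:=\sum_{j=1}^{n}\int_{T_j}\inner{g_j(x(t))-f^*}{x(t)-x^*}\,dt .
\end{align}
The first lemma does not depend on the rule that produces $f_j$.

\begin{lemma}\label{lm:extra}
For every $i\in\II$,
\begin{align}\label{eq:extra}
 W_nQ_i\geq\sum_{j=1}^n\left[\omega_j\inner{e_j}{\xi_j}-\frac{\omega_j^2}{\alpha}\norm{\Delta e_j}^2
 +\frac{\alpha}{4}\norm{\Delta\xi_j}^2\right]-\frac{\alpha}{2}\norm{\xi_0}^2 .
\end{align}
\end{lemma}
\begin{proof}
The interval $T_j$ has length $\omega_j/W_n$. The function $x\mapsto\inner{x-\bar x_{j-1}}{x-x^*}$ is convex, so the mean of its values
at $x(t)$, $t\in T_j$, is at least $\inner{\Delta\xi_j}{\xi_j}$. By \eqref{eq:g} and $e_{j-1}=e_j-\Delta e_j$, it follows that
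\[
 W_nQ_i\geq\sum_{j=1}^n\inner{\omega_je_j-\omega_j\Delta e_j+\omega_{j-1}\Delta e_{j-1}}{\xi_j}
 +\alpha\sum_{j=1}^n\inner{\Delta\xi_j}{\xi_j}.
\]
Put $\xi_{n+1}:=0$. Summation by parts and the identity
$2\inner{\Delta\xi_j}{\xi_j}=\norm{\xi_j}^2-\norm{\xi_{j-1}}^2+\norm{\Delta\xi_j}^2$ show that the right-hand side equals
\[
 \sum_{j=1}^n\omega_j\inner{e_j}{\xi_j}+\sum_{j=1}^n\omega_j\inner{\Delta e_j}{\Delta\xi_{j+1}}
 +\frac{\alpha}{2}\sum_{j=1}^{n+1}\norm{\Delta\xi_j}^2-\frac{\alpha}{2}\norm{\xi_0}^2 .
\]
Now use $\omega_j\inner{\Delta e_j}{\Delta\xi_{j+1}}\geq-\alpha^{-1}\omega_j^2\norm{\Delta e_j}^2-(\alpha/4)\norm{\Delta\xi_{j+1}}^2$.
\end{proof}

The next lemma says that (U2) gives a cocoercive operator the inequality on which acceleration rests in the gradient case.
It is the source of the square root in the bound on $N_C$.

\begin{lemma}\label{lm:coco}
Let $i=2\in\II$. Under either \emph{(U2)} or \emph{(U2$'$)}, we have $\norm{\Delta e_1}\leq\kappa\norm{\Delta\xi_1}$ and
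\begin{align}\label{eq:coco}
 \sum_{j=1}^nj\inner{e_j}{\xi_j}\geq\frac{1}{2\kappa}\sum_{j=1}^nW_{j-1}\norm{\Delta e_j}^2-\frac{\kappa}{2}\norm{\xi_0}^2 .
\end{align}
\end{lemma}
\begin{proof}
Here $W_j=j(j+1)/2$. Both rules give $\tilde x_1=\bar x_1$. So $\Delta e_1$ equals $\kappa\Delta\xi_1$ under (U2) and
$F_2(\bar x_1)-F_2(\bar x_0)$ under (U2$'$). This proves the first claim.

Consider (U2), and put $\sigma_m:=\tilde x_m-x^*$ and $\psi_m:=\tilde f_m-f^*$. For $W_{j-1}<m\leq W_j$, the two formulas of the rule give
\begin{align}
 \sigma_m-\kappa^{-1}\psi_m&=\sigma_{m-1}-\kappa^{-1}\big(F_2(\tilde x_{m-1})-F_2(x^*)\big),\label{eq:c1}\\
 \xi_j&=\sigma_m+\frac{j-1}{2\kappa}\,(\psi_m-e_{j-1}).\label{eq:c2}
\end{align}
Since $I-\kappa^{-1}F_2$ is nonexpansive, \eqref{eq:c1} implies $\norm{\sigma_m-\kappa^{-1}\psi_m}^2\leq\norm{\sigma_{m-1}}^2$, that is,
\[
 \inner{\psi_m}{\sigma_m}\geq\frac{\kappa}{2}\left(\norm{\sigma_m}^2-\norm{\sigma_{m-1}}^2\right)+\frac{1}{2\kappa}\norm{\psi_m}^2 .
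\]
Taking the inner product of \eqref{eq:c2} with $\psi_m$, we get
\begin{align*}
 \inner{\psi_m}{\xi_j}\geq{}&\frac{\kappa}{2}\left(\norm{\sigma_m}^2-\norm{\sigma_{m-1}}^2\right)\\
 &+\frac{1}{4\kappa}\left[(j+1)\norm{\psi_m}^2-(j-1)\norm{e_{j-1}}^2+(j-1)\norm{\psi_m-e_{j-1}}^2\right].
\end{align*}
Sum over the $j$ values of $m$. The mean of the $\psi_m$ is $e_j$, so convexity of $\norm{\cdot}^2$ yields
\[
 j\inner{e_j}{\xi_j}\geq\frac{\kappa}{2}\left(\norm{\sigma_{W_j}}^2-\norm{\sigma_{W_{j-1}}}^2\right)
 +\frac{1}{2\kappa}\left[W_j\norm{e_j}^2-W_{j-1}\norm{e_{j-1}}^2+W_{j-1}\norm{\Delta e_j}^2\right].
\]
Summing over $j$ gives \eqref{eq:coco}, because $W_0=0$ and $\sigma_0=\xi_0$.

Now consider (U2$'$), and let $h(x):=\varphi(x)-\varphi(x^*)-\inner{f^*}{x-x^*}$. Then $h\geq0=h(x^*)$ and $\nabla h(\tilde x_j)=e_j$.
Convexity and Lemma \ref{lm:smooth} give
\[
 \inner{e_j}{\tilde x_j-x^*}\geq h(\tilde x_j),\qquad
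 \inner{e_j}{\tilde x_j-\tilde x_{j-1}}\geq h(\tilde x_j)-h(\tilde x_{j-1})+\frac{1}{2\kappa}\norm{\Delta e_j}^2 .
\]
The rule can be written as $j\xi_j=j(\tilde x_j-x^*)+W_{j-1}(\tilde x_j-\tilde x_{j-1})$. Therefore
\[
 j\inner{e_j}{\xi_j}\geq W_jh(\tilde x_j)-W_{j-1}h(\tilde x_{j-1})+\frac{W_{j-1}}{2\kappa}\norm{\Delta e_j}^2,
\]
and \eqref{eq:coco} again follows by summation.
\end{proof}

\begin{proposition}\label{pr:ports}
For $i\in\II\cap\{1,2\}$, we have $Q_i\geq-\frac{\mu}{1200}\norm{x^\circ-x^*}^2$. If $0\in\II$, then
\[
 Q_0\geq\mu\norm{w^+-w^*}^2-\frac{\mu}{1200}\left(\norm{x^\circ-x^*}^2+\norm{w^\circ-w^*}^2\right).
\]
\end{proposition}
\begin{proof}
In each case we use \eqref{eq:extra} with the parameters \eqref{eq:table}. Recall that $\xi_0=x^\circ-x^*$.

For $i=1$, we have $\inner{e_j}{\xi_j}\geq0$ and $\norm{\Delta e_j}\leq\ell\norm{\Delta\xi_j}$. As $\alpha=2\ell$, every bracket in
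\eqref{eq:extra} is nonnegative. Hence $Q_1\geq-\ell\norm{\xi_0}^2/n_1$, and $\ell/n_1\leq\mu/1200$.

For $i=2$, we have $\alpha=8\kappa$. Thus $j^2/\alpha\leq W_{j-1}/(2\kappa)$ for $j\geq2$, and
$\alpha^{-1}\norm{\Delta e_1}^2\leq(\alpha/4)\norm{\Delta\xi_1}^2$ by Lemma \ref{lm:coco}. So \eqref{eq:extra} and \eqref{eq:coco} give
$W_nQ_2\geq-(9\kappa/2)\norm{\xi_0}^2$. Hence $Q_2\geq-9\kappa\norm{\xi_0}^2/n_2^2$, and $9\kappa/n_2^2\leq9\mu/104^2\leq\mu/1200$.

For $i=0$, rule (U0) and \eqref{eq:F0} say that
\[
 \bar x_j+q-\mu f_j-(1-\mu)\Delta e_j\in A^{-1}(f_j),\qquad x^*+q-\mu w^*\in A^{-1}(w^*).
\]
By monotonicity,
\[
 \inner{e_j}{\xi_j}\geq\mu\norm{e_j}^2+\frac{1-\mu}{2}\left(\norm{e_j}^2-\norm{e_{j-1}}^2+\norm{\Delta e_j}^2\right).
\]
Since $(1-\mu)/2\geq1/4=1/\alpha$, inequality \eqref{eq:extra} gives
$n_0Q_0\geq\mu\sum_{j=1}^{n_0}\norm{e_j}^2-\frac12\norm{e_0}^2-2\norm{\xi_0}^2$.
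Divide by $n_0$, and use convexity of $\norm{\cdot}^2$ and $2/n_0\leq\mu/1200$.
\end{proof}

\begin{theorem}[\bf contraction and cost of Algorithm \ref{alg:inner}]\label{th:inner}
The output of Algorithm \ref{alg:inner} satisfies
\begin{align*}
 \norm{(x^+,w^+)-(x^*,w^*)}&\leq\tfrac{1}{20}\norm{(x^\circ,w^\circ)-(x^*,w^*)}&&\text{if }0\in\II,\\
 \norm{x^+-x^*}&\leq\tfrac{1}{20}\norm{x^\circ-x^*}&&\text{if }0\notin\II.
\end{align*}
The algorithm uses at most $1+\sum_{i\in\II}n_i$ resolvents of $C$. In addition, it uses $n_0$ resolvents of $A$ if $0\in\II$,
at most $n_1+1$ evaluations of $F_1$ if $1\in\II$, and at most $n_2^2+1$ evaluations of $F_2$ if $2\in\II$.
Under \emph{(U2$'$)}, the last number is $n_2+1$. An inactive index costs nothing.
\end{theorem}
\begin{proof}
By \eqref{eq:sub}, \eqref{eq:hub} and the monotonicity of $C$,
\[
 \mu\norm{x^k-x^*}^2+\sum_{i\in\II}\inner{g_{i,j(i)}(x^k)-F_i(x^*)}{x^k-x^*}\leq0 .
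\]
Multiply by $t_k-t_{k-1}$, sum over $k$ and use convexity. This gives $\mu\norm{x^+-x^*}^2+\sum_{i\in\II}Q_i\leq0$.
Both estimates now follow from Proposition \ref{pr:ports}, since $3/1200=1/20^2$. The counts are read off from the algorithm and the update rules.
\end{proof}

\section{A regularized multirate four-operator splitting method}\label{sec:outer}

We return to \eqref{eq:mip}. The outer method calls Algorithm \ref{alg:inner} once for each value of a doubling regularization
parameter $\mu_s$. As soon as $\mu_s\geq\Lambda_i$, the map $G_i$ is \emph{frozen}: it is replaced by its value at the current point.
When all three maps are frozen, the subproblem is solved exactly, and this yields exact inclusions.

\subsection{The method and its pointwise complexity}

\algbox{
\begin{algorithm}\label{alg:outer}
{\bf A regularized multirate splitting method for (\ref{eq:mip})}
\end{algorithm}
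\begin{itemize}
\item[(0)] Take $v_0=(x_0,w_0)\in\Omega\times\HH$ and $\rho>0$. Store $F_1(x_0)$ and $F_2(x_0)$. Set $\nu\leftarrow1$.
\item[(1)] Put $\mu_{-1}:=0$, $\II_{-1}:=\{0,1,2\}$ and $c_{-1}:=(0,0)$. For $s=0,1,\dots$, do the following.
\begin{itemize}
\item[(1.a)] Set $\mu_s:=2^s\nu$, $\II_s:=\{i\mid\Lambda_i>\mu_s\}$ and
\begin{align}\label{eq:c}
 c_s=(p_s,q_s):=c_{s-1}+(\mu_s-\mu_{s-1})v_s-\sum_{i\in\II_{s-1}\setminus\II_s}G_i(v_s).
\end{align}
\item[(1.b)] Let $v_{s+1}=(x_{s+1},w_{s+1})$ be the output of Algorithm \ref{alg:inner} for the input $\mu_s,\II_s,c_s,v_s$.
If $\mu_s=1$, replace $w_{s+1}$ by $q_s-J_A(q_s)$.
\item[(1.c)] If $\II_s=\emptyset$, set $S:=s$ and go to step 2.
\end{itemize}
\item[(2)] Let $\Gamma:=8\sum_{s=0}^S\mu_s\norm{v_{s+1}-v_s}$. If $\Gamma>\rho$, set $\nu\leftarrow\nu/2$ and return to step 1.
\item[(3)] Output
\[
 x:=x_{S+1},\quad b:=p_S-\mu_Sx+F_1(x)+F_2(x),\quad y:=J_A(x-b),\quad a:=x-b-y .
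\]
\end{itemize}
}

\noindent{\bf Remarks.}
\begin{enumerate}
\item An execution of step 1 is called a \emph{pass}, and its iterations are called \emph{stages}. Every pass starts from the same $v_0$
and has finitely many stages.
\item Each $\mu_s$, $s\geq0$, is an integer power of $2$, and $\mu_0\leq1\leq\mu_S$. So every pass has exactly one stage with $\mu_s=1$.
Also, $0\in\II_s$ implies $\mu_s\leq1/2$, and $1\in\II_s$ implies $\ell>0$, as Section \ref{sec:inner} requires.
\item The method does not use $R$. If sums and means are accumulated as they arise, it stores a bounded number of vectors.
\end{enumerate}

Within a pass, define for $-1\leq s\leq S$
\[
 M_s(v):=(C\times A^{-1})(v)+\sum_{i\in\II_s}G_i(v)+\mu_sv-c_s .
\]
Then $M_{-1}=M$. For $s\geq0$, the operator $M_s$ is $\mu_s$-strongly monotone, and \eqref{eq:c} gives $M_s=M_{s-1}+E_s$, where
\[
 E_s(v):=(\mu_s-\mu_{s-1})(v-v_s)+\sum_{i\in\II_{s-1}\setminus\II_s}\big(G_i(v_s)-G_i(v)\big).
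\]
Every index in the last sum has $\Lambda_i\leq\mu_s$. Hence
\begin{align}\label{eq:E}
 \norm{E_s(v)}\leq4\mu_s\norm{v-v_s}\qquad\forall v\in\Omega\times\HH .
\end{align}

\begin{lemma}\label{lm:stage}
For $0\leq s\leq S$, the operator $M_s$ has a unique zero $v_s^*=(x_s^*,w_s^*)$, and
$\norm{v_{s+1}-v_s^*}\leq\frac{1}{20}\norm{v_s-v_s^*}$. Moreover, $v_{S+1}=v_S^*$.
\end{lemma}
\begin{proof}
If $0\in\II_s$, then $0\in M_s(x,w)$ says that $x$ solves \eqref{eq:sub}, with the data of stage $s$, and that $w=F_0(x)$.
The estimate is then the first one in Theorem \ref{th:inner}.

If $0\notin\II_s$, that is, if $\mu_s\geq1$, the inclusion splits into \eqref{eq:sub} for $x$ and
\begin{align}\label{eq:w}
 q_s\in A^{-1}(w)+\mu_sw
\end{align}
for $w$. Each has a unique solution. We claim that $w_{s+1}=w_s^*$. For $\mu_s=1$, this holds by step (1.b).
For $\mu_s>1$, we have $w_{s+1}=w_s$, and $w_s=w_{s-1}^*$ by induction. Since $q_s=q_{s-1}+(\mu_s-\mu_{s-1})w_s$ by \eqref{eq:c},
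the point $w_s$ solves \eqref{eq:w}. This proves the claim, and the estimate follows from the second one in Theorem \ref{th:inner}.
Finally, $\II_S=\emptyset$ gives $x_{S+1}=x_S^*$.
\end{proof}

\begin{proposition}\label{pr:pass}
Every pass has the following properties.
\begin{itemize}
\item[\emph{(a)}] $\Gamma\leq84\,\nu R$.
\item[\emph{(b)}] The formulas of step 3 give $a\in A(y)$, $b\in B(x)$ and $\norm{a+b}=\norm{x-y}\leq\Gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Take any $v_{-1}^*\in\ZZ$, and put $d_s:=\norm{v_s-v_{s-1}^*}$. We have $E_s(v_{s-1}^*)\in M_s(v_{s-1}^*)$ and $0\in M_s(v_s^*)$.
Strong monotonicity and \eqref{eq:E} give $\norm{v_s^*-v_{s-1}^*}\leq4d_s$, so $\norm{v_s-v_s^*}\leq5d_s$.
Lemma \ref{lm:stage} then gives $d_{s+1}\leq d_s/4$. Consequently,
\[
 \norm{v_{s+1}-v_s}\leq d_{s+1}+5d_s\leq\tfrac{21}{4}\,4^{-s}d_0,\qquad
 \Gamma\leq42\,\nu d_0\sum_{s\geq0}2^{-s}=84\,\nu d_0 .
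\]
Take the infimum over $v_{-1}^*$.

(b) Write $\hat v=(x,\hat w):=v_{S+1}$ and $\hat y:=q_S-\mu_S\hat w$. By Lemma \ref{lm:stage}, $0\in M_S(\hat v)$. This means that
$p_S-\mu_Sx\in C(x)$ and $\hat w\in A(\hat y)$. Thus $b\in B(x)$. By the definition of the resolvent, $a\in A(y)$, and clearly $e:=x-y=a+b$.

Let $r=(r_1,r_2):=(b+\hat w,\ \hat y-x)$. Summing the definitions of the $E_s$ and using \eqref{eq:c}, we find
\[
 r=c_S-\mu_S\hat v+\sum_{i=0}^2G_i(\hat v)=-\sum_{s=0}^SE_s(\hat v).
\]
So \eqref{eq:E} and the triangle inequality give
\[
 \norm{r}\leq4\sum_{s=0}^S\mu_s\sum_{m=s}^S\norm{v_{m+1}-v_m}\leq8\sum_{m=0}^S\mu_m\norm{v_{m+1}-v_m}=\Gamma .
\]
Finally, $y-\hat y=-e-r_2$ and $a-\hat w=e-r_1$. By the monotonicity of $A$,
\[
 0\leq-\norm{e}^2+\inner{e}{r_1-r_2}+\inner{r_1}{r_2}
 \leq-\tfrac12\norm{e}^2+\tfrac12\norm{r_1-r_2}^2+\inner{r_1}{r_2}=\tfrac12\left(\norm{r}^2-\norm{e}^2\right).
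\]
Hence $\norm{e}\leq\Gamma$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\bf pointwise complexity of Algorithm \ref{alg:outer}]\label{th:main}
Assume \emph{(H1)--(H4)}. Let $\gamma,\rho>0$ and $(x_0,w_0)\in\Omega\times\HH$ be arbitrary, let $R$ be as in \eqref{eq:R}, and let
$K=\max\{1,R/\rho\}$. Then Algorithm \ref{alg:outer}, applied with the normalization of Subsection \ref{ss:pd}, finds $x,y,a,b\in\HH$ such that
\[
 a\in A(y),\qquad b\in C(x)+F_1(x)+F_2(x),\qquad\gamma\norm{a+b}=\norm{x-y}\leq\rho,
\]
and the total numbers of calls satisfy
\begin{align}\label{eq:main}
\begin{aligned}
 N_A&=\OO(K),&\qquad N_C&=\OO\left(K+\gamma LK+\sqrt{\gamma K/\eta}\right),\\
 N_1&=\OO(1+\gamma LK),&N_2&=\OO\left(1+\gamma K/\eta\right).
\end{aligned}
\end{align}
If \emph{(G)} holds and \emph{(U2$'$)} is used, then in addition $N_2=\OO\big(1+\sqrt{\gamma K/\eta}\big)$.
\end{theorem}
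\begin{proof}
By Proposition \ref{pr:pass}(a), the method leaves step 2 for step 3 at the latest when $84\nu R\leq\rho$. Thus the last pass has
$1/\nu\leq168K$. By Proposition \ref{pr:pass}(b), the output satisfies \eqref{eq:crit}.

The values of $\nu$ are geometric, and so are the $\mu_s$ within each pass. Summing over all stages of all passes, we obtain
\begin{align}\label{eq:sums}
 \sum\mu_s^{-1}=\OO(K),\qquad\sum\mu_s^{-1/2}=\OO(\sqrt K).
\end{align}
If $i\in\II_s$, then $\Lambda_i/\mu_s>1$, so the ceilings in \eqref{eq:table} affect only the constants. For the active indices of stage $s$, therefore,
\[
 n_0=\OO(1/\mu_s),\qquad n_1=\OO(\ell/\mu_s),\qquad n_2=\OO\big(\sqrt{\kappa/\mu_s}\big).
\]
By Theorem \ref{th:inner} and \eqref{eq:sums}, the calls of Algorithm \ref{alg:inner} with $\II_s\neq\emptyset$ together use $\OO(K)$ resolvents of $A$,
$\OO(K+\ell K+\sqrt{\kappa K})$ resolvents of $C$, $\OO(\ell K)$ evaluations of $F_1$ and $\OO(\kappa K)$ evaluations of $F_2$.
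Under (U2$'$), the last number is $\OO(\sqrt{\kappa K})$.

It remains to count the other calls. First, \eqref{eq:c} needs $F_i(x_s)$ when $i\in\{1,2\}$ is frozen at stage $s$. For $s=0$, this value is stored.
For $s\geq1$, the index $i$ was active at stage $s-1$, and we charge the evaluation to that stage. Second, each pass uses one resolvent
of $A$ when $\mu_s=1$ and one resolvent of $C$ at stage $S$. There are $\OO(1+\log K)=\OO(K)$ passes. Third, steps 0 and 3 are executed once and use $\OO(1)$ calls.
\end{proof}

\subsection{Douglas-Rachford starting points and independent tolerances}

The method of \cite{AG} starts from a single vector $z_0$. Its bounds involve the distance
\[
 d_{0,\gamma}:=\inf_{(x,w)\in\ZZ}\norm{z_0-(x-\gamma w)}
\]
from $z_0$ to the fixed points of the Douglas-Rachford map. A single preliminary phase converts $z_0$ into a suitable pair $(x_0,w_0)$.

\begin{corollary}\label{cor:z0}
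Assume \emph{(H1)--(H4)}. Let $z_0\in\HH$ and $\gamma,\rho>0$, and put
$\tau:=1+\log^+\big(\norm{z_0-J_{\gamma B}(z_0)}/\rho\big)$. Then \eqref{eq:crit} can be reached within the bounds of
Theorem \ref{th:main} with $K=1+d_{0,\gamma}/\rho$, after a preliminary phase. This phase uses one projection onto $\Omega$,
$\OO((1+\ell+\sqrt\kappa)\tau)$ resolvents of $C$, $\OO((1+\ell)\tau)$ evaluations of $F_1$ and $\OO((1+\kappa)\tau)$ evaluations of $F_2$.
Under \emph{(G)}, the last number is $\OO((1+\sqrt\kappa)\tau)$.
\end{corollary}
\begin{proof}
Normalize $\gamma=1$. Let $x^\dagger:=J_B(z_0)$, which exists by Lemma \ref{lm:exist}, and let $w^\dagger:=x^\dagger-z_0$. Then $-w^\dagger\in B(x^\dagger)$.
For $(x,w)\in\ZZ$, the monotonicity of $B$ gives $\inner{x^\dagger-x}{w^\dagger-w}\leq0$. Hence
\begin{align}\label{eq:dag}
 \norm{x^\dagger-x}^2+\norm{w^\dagger-w}^2\leq\norm{(x^\dagger-x)-(w^\dagger-w)}^2=\norm{z_0-(x-w)}^2 .
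\end{align}
The point $x^\dagger$ solves \eqref{eq:sub} with $\mu=1$, $p=z_0$ and $\II=\{1,2\}$. Apply Algorithm \ref{alg:inner} repeatedly to this problem,
with $1+\ell$ as the Lipschitz constant of $F_1$, starting from $x^{(0)}:=P_\Omega(z_0)$. Stop at the first output $x^{(m)}$ with
$\norm{x^{(m)}-x^{(m-1)}}\leq\rho$.

We have $\norm{x^{(0)}-x^\dagger}\leq\norm{z_0-x^\dagger}$, and by Theorem \ref{th:inner} each call divides the error by at least $20$.
Hence $m=\OO(\tau)$, which gives the stated costs. Also, $20\norm{x^{(m)}-x^\dagger}\leq\rho+\norm{x^{(m)}-x^\dagger}$.
For $x_0:=x^{(m)}$ and $w_0:=x_0-z_0$, inequality \eqref{eq:dag} therefore gives $R\leq d_{0,\gamma}+\sqrt2\rho/19$. Now apply Theorem \ref{th:main}.
\end{proof}

\noindent{\bf Remark.}
Under the assumptions of \cite{AG}, we have $\ell<1$ and $\kappa<2$. Moreover, $\norm{z_0-J_{\gamma B}(z_0)}$ is at most the distance
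$d_{0,b}$ from $z_0$ to $B^{-1}(0)$, because $I-J_{\gamma B}$ is nonexpansive and vanishes on that set. The total number of calls to all four operators is then
\[
 \OO\left(1+\frac{d_{0,\gamma}}{\rho}+\log^+\frac{d_{0,b}}{\rho}\right),
\]
with no enlargement. This improves both the pointwise and the ergodic bounds on the total work in \cite[Theorems 4.3 and 4.4]{AG}.

\medskip
Since $\gamma$ is unrestricted, the two residuals may also be given independent tolerances $\rho_x,\rho_w>0$:
\begin{align}\label{eq:crit2}
 a\in A(y),\qquad b\in B(x),\qquad\norm{x-y}\leq\rho_x,\qquad\norm{a+b}\leq\rho_w .
\end{align}
Suppose that we know numbers $D_x>0$ and $D_w\geq0$ such that
\begin{align}\label{eq:D}
 \norm{x_0-x^*}\leq D_x\quad\text{and}\quad\norm{w_0-w^*}\leq D_w\qquad\text{for some }(x^*,w^*)\in\ZZ,
\end{align}
and set
\[
 K_0:=\max\left\{1,\frac{D_x}{\rho_x},\frac{D_w}{\rho_w}\right\},\qquad K_1:=\frac{LD_x}{\rho_w},\qquad K_2:=\frac{D_x}{\eta\rho_w}.
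\]

\begin{corollary}\label{cor:two}
Under \emph{(H1)--(H4)} and \eqref{eq:D}, criterion \eqref{eq:crit2} can be reached with
\[
 N_A=\OO(K_0),\quad N_C=\OO\big(K_0+K_1+\sqrt{K_2}\big),\quad N_1=\OO(1+K_1),\quad N_2=\OO(1+K_2).
\]
Under \emph{(G)}, the last bound improves to $N_2=\OO(1+\sqrt{K_2})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main} with $\rho:=D_x/K_0\leq\rho_x$ and $\gamma:=\rho/\rho_w$. Then \eqref{eq:crit} implies \eqref{eq:crit2}.
Since $\gamma D_w\leq D_x$, we have $R\leq\sqrt2D_x$. Hence $K\leq\sqrt2K_0$ and $\gamma K\leq\sqrt2D_x/\rho_w$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section, $\HH$ is separable and infinite dimensional, $\Omega=\HH$ and $(x_0,w_0)=(0,0)$. We fix $L$, $\eta$, $D_x$, $D_w$, $\rho_x$ and $\rho_w$.
An \emph{instance} is a quadruple of operators satisfying (H1)--(H4) and \eqref{eq:D}.

A \emph{method} may ask for $J_{\lambda A}(z)$, $J_{\lambda C}(z)$, $F_1(z)$ or $F_2(z)$, for any $z\in\HH$ and $\lambda>0$.
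Its queries, its decision to stop and its output $(x,y,a,b)$ are measurable functions of a random seed and of the previous answers.
It \emph{succeeds} if it stops with an output satisfying \eqref{eq:crit2}.

\begin{theorem}[\bf optimality of each count]\label{th:lower}
Choose one of the operators $A$, $C$, $F_1$, $F_2$, and let $\Theta$ be, respectively,
\[
 K_0,\qquad K_0+K_1+\sqrt{K_2},\qquad K_1,\qquad K_2 .
\]
For every method, there is an instance on which the probability of succeeding with fewer than $\lfloor\Theta/21\rfloor$ queries to the chosen
operator is at most $1/4$, however many queries are made to the other three. The same holds within the class of instances satisfying \emph{(G)},
if $\Theta=K_2$ is replaced by $\Theta=\sqrt{K_2}$ for $F_2$.
\end{theorem}

For $\rho\leq R$, the choice $D_x=R$, $D_w=0$, $\rho_x=\rho$, $\rho_w=\rho/\gamma$ gives $K_0=K$, $K_1=\ell K$ and $K_2=\kappa K$.
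So Theorem \ref{th:main} and Corollary \ref{cor:two} are both optimal, up to absolute multiplicative and additive constants.

\subsection{A chain with thresholds}

We use chain constructions in the tradition of Nemirovski and Yudin \cite{NY}. The use of thresholds to defeat randomization
follows Woodworth and Srebro \cite{WS}.

Let $\GG$ be a separable infinite-dimensional Hilbert space. Fix $n\geq1$ and $D>0$, and put $r:=D/\sqrt{2n}$ and $\delta:=r/(2n)$.
Given orthonormal vectors $u_1,\dots,u_n\in\GG$, write $p_i:=\inner{p}{u_i}$ for $p\in\GG$. For $1\leq j\leq n$, define
\begin{align*}
 V_j&:=\{(p,q)\in\GG^2\mid q_1\geq r,\ \ q_{i+1}\geq p_i-\delta\ \text{ for }1\leq i<j\},\\
 \Psi_j(p)&:=ru_1+\sum_{1\leq i<j}(p_i-\delta)_+\,u_{i+1},\\
 \Phi_j(p)&:=\frac12(r-p_1)_+^2+\frac12\sum_{1\leq i<j}(p_i-p_{i+1}-\delta)_+^2 .
\end{align*}
These objects depend only on $u_1,\dots,u_j$. For $j=n$, we write $V$, $\Psi$ and $\Phi$. Let also $Y:=\{(p,p)\mid p\in\GG\}$.

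The set $V$ is closed and convex. The map $\Psi$ is nonexpansive, so $\frac12(I-\Psi)$ is $1$-cocoercive, and $(p,\Psi(p))\in V$ for all $p$.
The function $\Phi$ is convex, and $\nabla\Phi$ is $4$-Lipschitz because the linear map $p\mapsto(-p_1,p_1-p_2,\dots,p_{n-1}-p_n)$ has norm at most $2$.
Hence $\frac14\nabla\Phi$ is $1$-cocoercive. The vector $p^*:=\sum_{i=1}^n(r-(i-1)\delta)u_i$ satisfies
\begin{align}\label{eq:pstar}
 (p^*,p^*)\in V\cap Y,\qquad\Psi(p^*)=p^*,\qquad\nabla\Phi(p^*)=0,\qquad\norm{(p^*,p^*)}\leq D .
\end{align}

\begin{lemma}\label{lm:res}
Let $p\in\GG$ satisfy $p_n\leq\delta$.
\begin{itemize}
\item[\emph{(a)}] If $(p,q)\in V$, then $\operatorname{dist}((p,q),Y)=\norm{q-p}/\sqrt2\geq D/(4n)$.
\item[\emph{(b)}] If $(p,q)\in V$ and $c\in N_V(p,q)$, then $\norm{c+\frac12(p-q,q-p)}\geq D/(8n^2)$.
\item[\emph{(c)}] $\norm{\nabla\Phi(p)}\geq D/(3n^2)$.
\end{itemize}
\end{lemma}
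\begin{proof}
Let $\one:=\sum_iu_i$ and $\vv:=\sum_iiu_i$. Then $\norm{\one}=\sqrt n$, and both $\norm{\vv}$ and $\norm{\vv-\one}$ are at most $n^{3/2}$.
If $(p,q)\in V$, adding the $n$ constraints gives
\begin{align}\label{eq:tele}
 \inner{q-p}{\one}\geq r-(n-1)\delta-p_n\geq r/2 .
\end{align}
This implies (a). Next, $V$ is invariant under translation by any multiple of $(\vv,\vv-\one)$, so $c$ is orthogonal to that vector.
By \eqref{eq:tele}, the inner product of the vector in (b) with $(\vv,\vv-\one)$ equals $\frac12\inner{p-q}{\one}\leq-r/4$. This gives (b). Finally,
\[
 -\inner{\nabla\Phi(p)}{\vv}=(r-p_1)_++\sum_{i<n}(p_i-p_{i+1}-\delta)_+\geq r-(n-1)\delta-p_n\geq r/2,
\]
which gives (c).
\end{proof}

\begin{lemma}\label{lm:hide}
Consider a randomized procedure that queries one of the maps $P_V$, $\Psi$, $\nabla\Phi$, has no other access to $u_1,\dots,u_n$, and, if it stops,
outputs finitely many vectors of $\GG$. Then $u_1,\dots,u_n$ can be chosen so that the following holds with probability at least $3/4$:
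if the procedure stops after fewer than $n$ queries, then every output vector $p$ satisfies $p_n\leq\delta$.
\end{lemma}
\begin{proof}
Denote the queried map by $O$. Let $O_j$ be the corresponding map among $P_{V_j}$, $\Psi_j$, $\nabla\Phi_j$.
We first observe that $O_j(z)=O(z)$ if every $\GG$-component $p$ of $z$ satisfies $|p_i|\leq\delta/2$ for $j\leq i\leq n$.
For $\Psi$ and $\nabla\Phi$, the omitted terms vanish at $z$. For the projection, $z$ satisfies the omitted constraints, and $P_{V_j}$ does not change
the coordinates that occur in them. So $P_{V_j}(z)\in V\subset V_j$, and hence $P_{V_j}(z)=P_V(z)$.

Consider a simulated run in which the $j$-th query is answered by $O_j$, for $j<n$. For $1\leq j\leq n$, let $Z_j$ be the finite random set
formed by the $\GG$-components of those of the first $j$ queries that are made, together with the output vectors if the run stops before the $j$-th query.
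The set $Z_j$ depends only on the seed and on $u_1,\dots,u_{j-1}$.

Fix an orthonormal sequence $(o_m)$ in $\GG$, and choose the $u_j$ from it successively. Once $u_1,\dots,u_{j-1}$ are fixed,
$\max_{p\in Z_j}|\inner{p}{o_m}|$ tends to $0$ as $m\to\infty$ for every seed, and hence in probability. So there is a deterministic choice
$u_j=o_m$, different from the previous ones, for which this maximum exceeds $\delta/2$ with probability at most $1/(4n)$.

Thus, with probability at least $3/4$, we have $|p_i|\leq\delta/2$ for all $i\leq n$ and all $p\in Z_i$. The components of the $j$-th query belong to $Z_i$
for every $i\geq j$. On this event, therefore, every simulated answer is the true one, and by induction the true run agrees with the simulated run until an
$n$-th query is made. If it stops earlier, its output vectors lie in $Z_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

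Let $n:=\lfloor\Theta/21\rfloor$. We may assume that $n\geq1$. Each of $\GG$, $\GG^2$ and $\GG^3$ is isometric to $\HH$.
Consider the following instances, in which the operators not listed are zero. We take $D=D_w$ in row 2 and $D=D_x$ in the other rows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{cclcl}
\hline
Row & Space & Operators & Chosen & Residual bound\\ \hline
1 & $\GG^2$ & $\{A,C\}=\{N_V,N_Y\}$ & $A$ or $C$ & $\norm{x-y}\geq D_x/(4n)$\\
2 & $\GG^2$ & $\{A,C\}=\{N_V^{-1},N_Y^{-1}\}$ & $A$ or $C$ & $\norm{a+b}\geq D_w/(4n)$\\
3 & $\GG^3$ & $C=N_{V\times\GG}$, \ $F_1(p,q,s)=\frac{L}{\sqrt2}(s,-s,q-p)$ & $C$ & $\norm{a+b}\geq LD_x/(4n)$\\
4 & $\GG^2$ & $C=N_V$, \ $F_2(p,q)=\frac{1}{2\eta}(p-q,q-p)$ & $C$ & $\norm{a+b}\geq D_x/(8\eta n^2)$\\
5 & $\GG$ & $F_1=\frac L2(I-\Psi)$ & $F_1$ & $\norm{a+b}\geq LD_x/(6n)$\\
6 & $\GG$ & $F_2=\frac{1}{2\eta}(I-\Psi)$ & $F_2$ & $\norm{a+b}\geq D_x/(6\eta n)$\\
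7 & $\GG$ & $F_2=\frac{1}{4\eta}\nabla\Phi$ & $F_2$ & $\norm{a+b}\geq D_x/(12\eta n^2)$\\ \hline
\end{tabular}
\end{center}
In rows 1 and 2, the chosen operator is the one built from $V$.

\emph{These are instances.} In row 3, $F_1$ is linear and skew with norm at most $L$. In row 4, $F_2=\eta^{-1}(I-P_Y)$ is an $\eta$-cocoercive gradient.
The remaining parts of (H1)--(H3) were noted before \eqref{eq:pstar}, and (G) holds in every row except row 6. By \eqref{eq:pstar}, conditions (H4) and \eqref{eq:D} hold
in row 2 with $x^*=0$ and $w^*=\pm(p^*,p^*)$. In the other rows, they hold with $w^*=0$ and with $x^*$ equal to $p^*$, $(p^*,p^*)$ or $(p^*,p^*,0)$, according to the space.

\emph{The residual bounds.} In each row, only the chosen operator depends on $u_1,\dots,u_n$. A query to it is answered by one query to $P_V$, $\Psi$ or $\nabla\Phi$;
for row 2, use $J_{\lambda N_V^{-1}}(z)=z-\lambda P_V(z/\lambda)$. Apply Lemma \ref{lm:hide} with the $\GG$-components of $x,y,a,b$ as output vectors.
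On the event given by that lemma, suppose that the method stops after fewer than $n$ queries to the chosen operator, with $a\in A(y)$ and $b\in B(x)$.
Then Lemma \ref{lm:res} gives the last column of the table, as follows.
\begin{itemize}
\item In row 1, one of $x,y$ lies in $V$ and the other in $Y$. In row 2, the same is true of $a,b$. Use (a) and the fact that $Y$ is a subspace.
\item In rows 3--7, we have $a=0$. In row 3, $x=(p,q,s)$ with $(p,q)\in V$, and the third component of $b$ is $L(q-p)/\sqrt2$. Use (a).
\item In row 4, apply (b) to $\eta b$. In rows 5 and 6, apply (a) to $(x,\Psi(x))\in V$ and use $4\sqrt2\leq6$. In row 7, use (c).
\end{itemize}

\emph{The choice of the row.} We have $\Theta\geq21n$, and $\Theta$ is a sum of at most three terms. So one of its terms is at least $7n$.
If that term is $K_0$, then $D_x/\rho_x\geq7n$ or $D_w/\rho_w\geq7n$, and we use row 1 or row 2 accordingly.
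If it is $K_1$, we use row 3 for $C$ and row 5 for $F_1$. If it is $\sqrt{K_2}$, we use row 4 for $C$ and row 7 for $F_2$. If it is $K_2$, we use row 6.
In every case, the residual bound exceeds the corresponding tolerance in \eqref{eq:crit2}. So, on an event of probability at least $3/4$, the method does not succeed
with fewer than $n$ queries to the chosen operator. \qed

\medskip
\noindent{\bf Remark.}
The optimality statement concerns exact inclusions and bounds that are independent of the dimension. The constants in \eqref{eq:table} were chosen
to keep the proofs short, and we make no claim about numerical performance.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lm:exist}
Let $C$ be maximal monotone, and let $F$ be monotone and Lipschitz on a closed convex set $\Omega\supset D(C)$. For all $\mu>0$ and $p\in\HH$,
the inclusion $p\in C(x)+F(x)+\mu x$ has exactly one solution.
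\end{lemma}
\begin{proof}
The map $T(x):=F(x)+\mu x-p$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz on $\Omega$, for some $\Lambda\geq\mu$. Let $\lambda:=\mu/\Lambda^2$.
Then $J_{\lambda C}\circ(I-\lambda T)$ maps $\Omega$ into itself and has Lipschitz constant at most $(1-\mu^2/\Lambda^2)^{1/2}<1$.
Its fixed points are the solutions of the inclusion, so Banach's fixed point theorem applies.
\end{proof}

\begin{lemma}[{see \cite[Theorem 18.15]{BC}}]\label{lm:smooth}
If $h:\HH\to\mathbb{R}$ is convex and differentiable and $\nabla h$ is $\kappa$-Lipschitz, then
\[
 h(x')\geq h(x)+\inner{\nabla h(x)}{x'-x}+\frac{1}{2\kappa}\norm{\nabla h(x')-\nabla h(x)}^2\qquad\forall x,x'\in\HH .
\]
In particular, $\nabla h$ is $\kappa^{-1}$-cocoercive.
\end{lemma}

\begin{thebibliography}{99}
\small

\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

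\bibitem{AG} M. Marques Alves and M. Geremia. Iteration complexity of an inexact Douglas-Rachford method and of a Douglas-Rachford-Tseng's F-B
four-operator splitting method for solving monotone inclusions. arXiv:1711.11551, 2017.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BGK} E. Borodich, A. Gasnikov and D. Kovalev. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization:
lower bounds and optimal algorithms. \emph{ICML}, 2025.

\bibitem{BAC} L. M. Brice\~no-Arias and P. L. Combettes. A monotone+skew splitting model for composite monotone inclusions in duality.
\emph{SIAM J. Optim.}, 21:1230--1250, 2011.

\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone
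inclusion. \emph{ICML}, 2024.

\bibitem{CP} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging.
\emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{ChenTang} J. Chen and Y. Tang. Four-operator splitting algorithms for solving monotone inclusions. arXiv:2204.07947, 2022.

\bibitem{CL} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization.
\emph{J. Mach. Learn. Res.}, 25(387):1--44, 2024.

\bibitem{Dia} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational
inequalities. \emph{COLT}, 2020.

\bibitem{Kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190:57--87, 2021.

\bibitem{KG} D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization.
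arXiv:2205.05653, 2022.

\bibitem{LO} G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.

\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization.
arXiv:2310.12139, 2023.

\bibitem{LZ} G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. \emph{SIAM J. Optim.}, 28:2753--2782, 2018.

\bibitem{LSWZZ} J. Li, D. Sun, H. Wang, L. Zhang and W. Zhao. Accelerated reflected splitting with degenerate preconditioning for monotone inclusions.
arXiv:2611.36293, 2026.

\bibitem{Lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15:405--418, 2021.

\bibitem{MT} Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity.
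\emph{SIAM J. Optim.}, 30:1451--1472, 2020.

\bibitem{MMSR} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication
acceleration! Finally! \emph{ICML}, 2022.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NDPDG} N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with
general smooth coupling. arXiv:2610.12656, 2026.

\bibitem{NG} N. T. Nguyen and A. Gasnikov. Sliding methods for H\"older-smooth convex-concave minimax optimization with bilinear coupling.
arXiv:2608.03846, 2026.

\bibitem{PR} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.

\bibitem{Roldan} F. Rold\'an. Forward primal-dual half-forward algorithm for splitting four operators. arXiv:2310.17265, 2023.

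\bibitem{SKR} A. Sadiev, D. Kovalev and P. Richt\'arik. Communication acceleration of local gradient methods via an accelerated primal-dual algorithm
with inexact prox. \emph{NeurIPS}, 2022.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{YLHLT} L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for
the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

\bibitem{YR} T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\OO(1/k^2)$ rate on squared gradient norm.
\emph{ICML}, 2021.

\bibitem{ZJ} J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

\bibitem{ZCSL} S. Zhang, S. Choudhury, S. U. Stich and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational
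inequalities: unified analysis and local updates. arXiv:2306.05100, 2023.

\bibitem{Zhou} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

\end{thebibliography}

\end{document}
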